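# Minimax Error of Bounded Disturbance Observers: Group Delay and a Sharp Logarithmic Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the error bound of a disturbance observer (DO) can be. The plant is linear, time-invariant and discrete-time, its measurements are noise-free, its initial state is unknown, and the disturbance increments lie in the unit ball of a norm. Suppose that a bounded DO exists. Let $z_1,\dots,z_m$ be the zeros of the disturbance channel on or outside the unit circle, including those at infinity. Put $\tau=\sum_i (z_i+1)/(z_i-1)$, and let $\nu$ be the largest modulus of a term. We construct a linear DO with worst-case error at most $(1+\varepsilon)(\tau+\frac{\nu}{2\pi}\ln m)+C_\varepsilon\nu$, where $C_\varepsilon$ depends only on $\varepsilon$. For one disturbance, no DO does better than $(1-\varepsilon)\tau-C_\varepsilon\nu$. For $q$ disturbances, none does better than $\tau/(2q)$. The logarithmic term is necessary, and its constant $1/(2\pi)$ is optimal. In particular, there are plants with $\nu=1$ and $\tau\to1$ whose minimax error diverges.

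## I. Introduction

### A. Motivation and Related Work

A discrete-time DO cannot follow a drifting disturbance exactly, so its designer aims for a bounded error [2]–[4]. Li, Cong and Dong [1] studied when this is possible and proposed a set-membership observer as a worst-case benchmark. Their analysis leaves the size of the best bound undetermined. We ask which features of the plant govern it.

Three lines of work bear on this question.

- **Peak-to-peak synthesis.** Optimal $\ell_1$ controllers and filters can be computed by interpolation and linear programming [5], [6]. This gives a number for each plant, but does not show how the number depends on the plant.
- **Quadratic performance limits.** The least squared error in tracking a step is an explicit sum over the non-minimum-phase zeros [7], [8], and filtering has analogous limits [9]. These formulas do not give peak errors.
- **Resolvent estimates.** The interpolation problem behind our question also controls resolvents of power-bounded matrices [10]–[13]. For $m$ nodes, the bounds in [12], [13] on the unit circle are of order $m$ divided by the distance to the nodes. The refinement for prescribed nodes in [13] is never smaller than $\sqrt m/2$.

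We know of no earlier result that determines the optimal peak error, for prescribed zeros, up to a sharp remainder.

### B. Our Contributions

All results assume noise-free measurements and an unknown initial state.

- We bound the error of every DO, linear or not, from below in terms of the group delay $\tau$. For one disturbance the leading coefficient is $1$ (Theorem 1).
- For any number of disturbances and any norm, we construct a finite impulse response (FIR) DO with the upper bound stated in the abstract (Theorem 2). For one disturbance, the minimax error is therefore asymptotic to $\tau$ whenever $\nu\ln(m+1)=o(\tau)$.
- We show that single-disturbance plants with random zeros near the unit circle attain the upper bound asymptotically, including the constant $1/(2\pi)$ (Theorem 3). No function of $\tau$ and $\nu$ alone can bound the minimax error.

### C. Notation and Preliminaries

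The open unit disk is $\mathbb D$. For a power series $g(\lambda)=\sum_j g_j\lambda^j$, we write $\|g\|_1=\sum_j|g_j|$. This norm is submultiplicative and bounds $|g|$ on $\overline{\mathbb D}$. The left shift is $(Sa)_j=a_{j+1}$. Roots and vanishing conditions always include multiplicities. Constants in $O(\cdot)$ are absolute. The constant $C_\varepsilon$ depends only on $\varepsilon$ and may change between lines.

## II. System Model and Problem Description

We use the model of [1]:
$$x_{k+1}=\Phi x_k+\Gamma u_k+Gd_k,\qquad y_k=\Xi x_k,\qquad d_{k+1}=d_k+\Delta d_k, \tag{1}$$
with $x_k\in\mathbb R^n$ and $d_k\in\mathbb R^q$. The values $x_0,d_0$ are arbitrary. The increments satisfy $\|\Delta d_k\|\le1$ for a fixed norm on $\mathbb R^q$. Any other increment bound scales all errors proportionally.

Deleting the unobservable part of $(\Phi,\Xi)$ does not change the possible signals $(u,y,d)$, so we take this pair to be observable. A DO is any sequence of maps $(u_{0:k-1},y_{0:k})\mapsto\hat d_k$.

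**Definition 1 (Minimax error).** The worst-case error of a DO is $\limsup_{k\to\infty}\sup\|\hat d_k-d_k\|$, with the supremum over all trajectories of (1). Its infimum over all DOs is denoted by $E$.

Consider the pencil
$$M(\lambda)=\begin{bmatrix}I-\lambda\Phi&-\lambda G\\ \Xi&0\end{bmatrix}.$$
By observability, every nonzero vector $(x,d)\in\ker M(\lambda)$ has $d\ne0$.

**Assumption 1.** $\operatorname{rank}M(1)=n+q$.

If this fails, the multiples of a kernel vector are constant trajectories with zero output, so $E=\infty$. Conversely, Theorem 2 gives $E<\infty$ under Assumption 1. The assumption therefore says exactly that a bounded DO exists.

Let $\chi$ be the greatest common divisor of the minors of $M$ of order $n+q$. Let $\Lambda=(\lambda_1,\dots,\lambda_m)$ list its roots in $\overline{\mathbb D}$, and let $\Lambda^\circ$ list those in $\mathbb D$. The nonzero $\lambda_i$ are the reciprocals of the invariant zeros $z_i$ with $|z_i|\ge1$. The roots at $0$ represent zeros at infinity, that is, delays. We have $\chi(1)\ne0$ and $\lambda^q\mid\chi$. Define
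$$\nu_i=\frac{1+\lambda_i}{1-\lambda_i},\qquad \nu=\max_i|\nu_i|,\qquad \tau=\sum_i\nu_i=\sum_i\frac{1-|\lambda_i|^2}{|1-\lambda_i|^2}. \tag{2}$$
The last equality uses conjugate symmetry. The number $\tau$ is the group delay, at frequency zero, of the all-pass filter with zeros $\Lambda^\circ$. The number $\nu$ measures how close a zero comes to the forbidden point $1$. Since $(1-\lambda_i)^{-1}=(1+\nu_i)/2$ and $\operatorname{Re}\nu_i\ge0$,
$$\nu\ge1,\qquad \tau\ge q,\qquad |\nu_i|/2\le|1-\lambda_i|^{-1}\le\nu. \tag{3}$$

**Problem 1 (Unavoidable error).** What error do the zeros force on every DO?

**Problem 2 (Achievable error).** What is the best guarantee in terms of $\tau$, $\nu$ and $m$?

Sections III and IV treat these problems in turn.

## III. Analysis of the Unavoidable Error

### A. Lower Bounds for All Disturbance Observers

We first describe the disturbances that the output cannot reveal. Read backward in time, they solve $M(S)(\tilde x,\tilde d)=0$, that is,
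$$\tilde x_j=\Phi\tilde x_{j+1}+G\tilde d_{j+1},\qquad \Xi\tilde x_j=0,\qquad j\ge0. \tag{4}$$

**Lemma 1.** Under Assumption 1, the following hold.

(i) If a real solution of (4) has $\|\tilde d_j-\tilde d_{j+1}\|\le1$ for all $j$, then $E\ge\|\tilde d_0\|$.

(ii) There is a finite-dimensional $S$-invariant space $\mathcal A$ of exponentially decaying $\mathbb R^q$-valued sequences on which $S$ has eigenvalues $\Lambda^\circ$. Every $a\in\mathcal A$ with $\sup_j\|a_j\|\le1$ satisfies $\|\sum_ja_j\|\le E$.

*Proof.* (i) For each $k$, the two trajectories $(x_t,d_t)=\pm(\tilde x_{k-t},\tilde d_{k-t})$, $0\le t\le k$, have zero input and zero output. A DO returns the same estimate for both, so it errs by at least $\|\tilde d_0\|$ on one of them.

(ii) Put $M$ in Smith form. Its invariant factors $\chi_i$ have product $\chi$, up to a constant. Unimodular polynomial matrices in $S$ act bijectively on exponentially decaying sequences and commute with $S$. Hence the exponentially decaying solutions of (4) are isomorphic to the direct sum of those of the scalar equations $\chi_i(S)v=0$. On this space, $S$ has eigenvalues $\Lambda^\circ$.

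Let $\mathcal A$ be its image under $(\tilde x,\tilde d)\mapsto a=(I-S)\tilde d$. This map is injective. Indeed, $a=0$ forces $\tilde d=0$, and then $\Xi\Phi^i\tilde x_j=\Xi\tilde x_{j-i}=0$ for $i<n\le j$. Observability and (4) give $\tilde x=0$. Finally, $\sum_ja_j=\tilde d_0$, so (i) applies. ∎

**Theorem 1 (Lower bounds).** Let Assumption 1 hold.

(i) For every $q$ and every norm,
$$E\ge\tfrac12\max\{\nu,\ 1+\tau/q\}.$$

(ii) If $q=1$, then for every $\varepsilon>0$,
$$E\ge(1-\varepsilon)\tau-C_\varepsilon\nu.$$

*Proof.* See Appendix A. ∎

### B. Comparison to Existing Results

Assumption 1 takes the place of the rank test in [1, Theorem 1]. We use the pencil because that test, as printed with $n$ block rows, can reject a plant that has a bounded DO. An example is $\Phi=G=\Xi=1$, $\Gamma=0$, with $\hat d_k=y_k-y_{k-1}$.

The quantity $\tau$ is familiar from quadratic theory. For one channel without zeros on the unit circle, it is the least value of $\sum_j|g_j|^2$ over the filters $g$ of Lemma 2 below; compare [7], [8]. This sum is the error variance when the increments are white with unit variance. Thus, when $\tau\gg\nu$, the optimal peak error is asymptotically at least the *square* of the optimal linear root-mean-square error. The proofs do not use this interpretation.

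## IV. A Linear Disturbance Observer with a Sharp Error Bound

### A. Construction

Call $g$ *admissible* if it is analytic near $\overline{\mathbb D}$ and $1-(1-\lambda)g(\lambda)$ vanishes on $\Lambda$. The following reduction is of the kind used in $\ell_1$ synthesis [5], [6].

**Lemma 2.** Under Assumption 1, for every admissible $g$ and every $\eta>0$, some linear time-invariant FIR DO has worst-case error at most $\|g\|_1+\eta$.

*Proof.* By conjugate symmetry, we may replace the coefficients of $g$ by their real parts. The Smith form gives a real polynomial matrix $Y$ with $YM=\chi I$. Interpreting $\lambda$ as the unit delay, we have $M(\lambda)(x,d)=(\lambda\Gamma u,y)$. So, for large $k$, the signal $v_k=\chi(\lambda)d_k$ is a fixed finite linear combination of available data.

The function $Q=(1-(1-\lambda)g)/\chi$ is analytic near $\overline{\mathbb D}$. Let $Q_J$ be its Taylor polynomial of degree $J$, shifted by a constant so that $Q_J(1)=Q(1)=1/\chi(1)$. Set $\hat d_k=Q_J(\lambda)v_k$. Then
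$$d_k-\hat d_k=g^{(J)}(\lambda)\,\Delta d_{k-1},\qquad g^{(J)}=\frac{1-Q_J\chi}{1-\lambda}.$$
The error is at most $\|g^{(J)}\|_1$. The polynomials $g^{(J)}$ converge to $g$ uniformly on a circle of radius greater than $1$, and hence in $\|\cdot\|_1$. ∎

**Remark 1.** The same proof works when $\chi$ is replaced by the largest invariant factor of $M$, with $\Lambda$ reduced accordingly.

**Algorithm 1** (design parameter $0<\varepsilon\le1/10$).

1. Set $h=\varepsilon/(m\nu)$, $r=(1-h)/(1+h)$, and
$$\mu_i=\frac1\nu\,\frac{1+r\lambda_i}{1-r\lambda_i},\qquad \tau'=\nu\sum_i\operatorname{Re}\mu_i.$$
2. With $\alpha=\varepsilon^2$ and $\beta=1-2\varepsilon$, set
$$B(s)=\prod_i\frac{1-\mu_is}{1+\bar\mu_is},\qquad U(s)=\frac1\pi\int_{-\beta}^{\beta}\Big(\frac1{\alpha-\mathrm it}-\frac1{s+\alpha-\mathrm it}\Big)dt.$$
3. With $s=\nu(1-w)/(1+w)$, set
$$F(w)=B(s)e^{-AU(s)},\qquad A=\frac{\ln m}{2(1-2\varepsilon)}+\frac{\varepsilon\tau'}{\nu}.$$
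4. Apply Lemma 2 to
$$g(\lambda)=\frac{1-F(r\lambda)/F(r)}{1-\lambda}.$$

Step 1 contracts the nodes, and $B$ is the all-pass filter vanishing at the contracted nodes. This device comes from [10], [12], [13]. The additional factor $e^{-AU}$ is a low-pass filter with stopband gain at most $m^{-1/2}$. It suppresses the long oscillating tail of the all-pass response, at the cost of a delay of about $\nu A/\pi$.

### B. Error Bound

**Theorem 2 (Upper bound).** Let Assumption 1 hold. For every $q$, every norm and every $\varepsilon>0$, there is a linear time-invariant FIR DO whose worst-case error is at most
$$(1+\varepsilon)\Big(\tau+\frac{\nu}{2\pi}\ln m\Big)+C_\varepsilon\nu. \tag{5}$$

*Proof.* See Appendix B. ∎

**Corollary 1.** Along any sequence of single-disturbance plants satisfying Assumption 1 and $\nu\ln(m+1)/\tau\to0$, we have $E/\tau\to1$. This holds, in particular, if $m\to\infty$ and all $|\lambda_i|\le c$ for a fixed $c<1$.

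*Proof.* Combine Theorems 1(ii) and 2. In the special case, $\nu\le(1+c)/(1-c)$ and $\tau\ge m(1-c)/(1+c)$. ∎

**Remark 2.** Appendix B does not use conjugate symmetry. Let $T$ be a complex matrix with $\sup_{j\ge0}\|T^j\|\le K$ and no eigenvalue $1$. Take the roots of its minimal polynomial as $\Lambda$, and put $\tau=\sum_i\operatorname{Re}\nu_i$ and $\nu=\max\{1,\max_i|\nu_i|\}$. Then $(I-T)^{-1}=g(T)$, so its norm is at most $K$ times (5).

For bounded $\tau$ and $\nu$, this bound grows logarithmically in $m$. The bound for prescribed spectra in [13, Lemma 9] is, for $K=1$, always at least $(\sum_i|1-\lambda_i|^{-2})^{1/2}\ge\sqrt m/2$. The recent work [15] treats a different extremal problem, for $T^{-1}$ over all spectra.

### C. Optimality of the Logarithmic Term

Fix $\bar\nu\ge1$ and integers $D\ge1$, $\kappa\ge2$. Draw $t_1,\dots,t_\kappa$ independently and uniformly from $[-\bar\nu,\bar\nu]$, and put
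$$\zeta_i=\frac{\mathrm it_i-1}{\mathrm it_i+1},\qquad \rho=1-\kappa^{-2},\qquad \chi(\lambda)=\lambda^D\prod_{i=1}^\kappa(\lambda-\rho\zeta_i)(\lambda-\rho\bar\zeta_i).$$
Take a minimal realization of the scalar FIR plant $y_k=\chi(\lambda)d_k$. Its state matrix is nilpotent, so $\det M=\chi$. It satisfies Assumption 1 and has $m=D+2\kappa$.

**Theorem 3 (Sharpness).** These plants satisfy $\nu\le\bar\nu$ and $D\le\tau\le D+6\bar\nu^2/\kappa$. For fixed $\bar\nu$, as $\kappa\to\infty$,
$$\frac{E}{\tau+\frac{\bar\nu}{2\pi}\ln m}\longrightarrow1$$
in probability, uniformly in $D$.

*Proof.* See Appendix C. ∎

Thus neither coefficient in $\tau+\frac{\nu}{2\pi}\ln m$ can be lowered, even by nonlinear DOs. For $D=\bar\nu=1$, the quadratic limit $\tau$ tends to that of a single delay, while $E\sim(\ln m)/(2\pi)$. Random nodes near the circle were used earlier by Gluskin, Meyer and Pajor, and by Bourgain, for Schäffer's problem on matrix inverses [14].

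## V. Numerical Example

The plant of [2], also used in [1], has $n=3$, $q=2$ and two outputs. Direct calculation gives $\det M\propto\lambda^2(\lambda-\lambda_1)$ with $1/\lambda_1\approx1.261$. It is therefore non-minimum-phase, with $\nu\approx8.66$ and $\tau\approx10.66$. Theorem 1 gives $E\ge4.33$.

The two lemmas give the exact value. Since $M(0)$ has corank two, the largest invariant factor is $\lambda(\lambda-\lambda_1)$. By Remark 1, the filter $g=1+\lambda/(1-\lambda_1)$ yields $E\le1+1/(1-\lambda_1)$.

For the converse, take a real kernel vector of $M(\lambda_1)$ whose disturbance part $v$ has norm one. It gives a solution of (4) with $\tilde d_j=\lambda_1^{j-1}v/(1-\lambda_1)$ for $j\ge1$. The value $\tilde d_0$ does not occur in (4), so we may set $\tilde d_0=\tilde d_1+v$. By Lemma 1(i),
$$E=1+\frac1{1-\lambda_1}\approx5.83\quad\text{in every norm.}$$

In the maximum norm, the center of the interval hull of the exact posterior range is optimal for each data record. Hence $5.83$ is also the limiting worst-case error of the full-memory observer of [1] when the initial state is unknown.

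The same calculation, for $q$ decoupled copies of a channel with $\Lambda=(0,\lambda_1)$ and $0<\lambda_1<1$, gives $E=1+\tau/(2q)$. Letting $\lambda_1\to1$ shows that the coefficient of $\tau$ in Theorem 1(i) is optimal.

## VI. Conclusion

For one disturbance, the minimax error of (1) lies between $\tau$ and $\tau+\frac{\nu}{2\pi}\ln m$, up to a factor $1\pm\varepsilon$ and a term $C_\varepsilon\nu$. Both ends are attained asymptotically. The upper bound holds for any number of disturbances, but the lower bound proved for that case is smaller by a factor $2q$ in its leading term. We have not optimized $C_\varepsilon$, so the results describe scaling and do not replace linear programming for a given small plant.

## Appendix A: Proof of Theorem 1

*Step 1 (The bound $\nu/2$).* Take a nonzero complex vector $(x,d)\in\ker M(\lambda_i)$. Multiply it by a scalar so that $\|\operatorname{Re}d\|=\max_{|c|=1}\|\operatorname{Re}(cd)\|=1$. The sequence $\operatorname{Re}(\lambda_i^j(x,d))$ solves (4), and its disturbance increments have norm at most $|1-\lambda_i|$. Lemma 1(i) and (3) give $E\ge|1-\lambda_i|^{-1}\ge|\nu_i|/2$.

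*Step 2 (The bound $(1+\tau/q)/2$).* John's theorem [16] provides a Euclidean norm $|\cdot|$ on $\mathbb R^q$, Euclidean unit vectors $c_l$, and positive weights $\omega_l$ summing to $q$, such that for all $v$,
$$|\langle c_l,v\rangle|\le\|v\|\le|v|,\qquad \sum_l\omega_l\langle c_l,v\rangle^2=|v|^2.$$
Give $\mathcal A$ the corresponding $\ell_2$ inner product. For $a\in\mathcal A$, let $\tilde d=(I-S)^{-1}a$ be its sequence of tail sums. Telescoping $|\tilde d_j|^2-|\tilde d_{j+1}|^2$ gives
$$\Big|\sum_ja_j\Big|^2=2\langle a,(I-S)^{-1}a\rangle-\langle a,a\rangle.$$
Summed over an orthonormal basis, the right side equals $2\operatorname{tr}(I-S)^{-1}-\dim\mathcal A=\tau$. So, for some $c=c_l$, the functional $a\mapsto\langle c,\sum_ja_j\rangle$ has squared norm at least $\tau/q$.

Let the unit vector $e\in\mathcal A$ attain this norm. Put $b_j=\langle c,e_j\rangle$ and $b=(\sum_jb_j^2)^{1/2}\in(0,1]$. The sequence $a=b^{-1}\sum_jb_jS^je$ lies in $\mathcal A$, and $\|a_k\|\le|a_k|\le1$ by Cauchy–Schwarz. Hence
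$$E\ge\Big\langle c,\sum_ka_k\Big\rangle=\frac{(\sum_jb_j)^2+b^2}{2b}\ge\frac{\tau/q+b^2}{2b}\ge\frac{\tau/q+1}2,$$
where the last step uses $\tau/q\ge1\ge b$. This proves (i).

*Step 3 (Duality for $q=1$).* We may take the norm to be the absolute value and assume $E<\infty$. By dimension, $\mathcal A$ is the whole solution space of the scalar recurrence with roots $\Lambda^\circ$. The functional $\sum_ja_j$ on $\mathcal A\subset c_0$ has norm at most $E$. By Hahn–Banach, it equals $\sum_jg_ja_j$ for some $g$ with $\|g\|_1\le E$. Testing on the sequences $(\lambda^j)_j$ and their $\lambda$-derivatives at the nodes gives
$$\|g\|_1\le E,\qquad 1-(1-\lambda)g\ \text{ vanishes on }\Lambda^\circ. \tag{6}$$

*Step 4 (From smallness to a lower bound).* Fix $0<\varepsilon\le1/10$ and any $\nu\ge1$. Put $p=\varepsilon/\nu$ and consider the circle
$$\mathcal C=\{1-p+p\zeta:\ |\zeta|=1-\varepsilon\}.$$
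On $\mathcal C$ we have $\varepsilon p\le|1-\lambda|\le2p$ and $|\lambda|\le1-\varepsilon p$. If $|a|\le1$ and $|1-a|\ge1/\nu$, then $|1-\bar a\lambda|\le(1+2\varepsilon)|1-a|$ on $\mathcal C$. Therefore
$$\frac{1-|\lambda|^2}{|1-\bar a\lambda|^2}\ge\frac{2\varepsilon p(1-5\varepsilon)}{|1-a|^2},\qquad\lambda\in\mathcal C. \tag{7}$$
For $\|g\|_1<\infty$, define
$$\varphi(\lambda)=\frac{1-(1-\lambda)g(\lambda)}{K\,(1-(1-p)\lambda)},\qquad K=\frac1p+2\|g\|_1. \tag{8}$$
The series $1/(1-(1-p)\lambda)$ and $(1-\lambda)/(1-(1-p)\lambda)$ have norms $1/p$ and $2$. Hence $\|\varphi\|_1\le1$.

**Lemma 3.** If $L\ge0$ and $|\varphi|\le e^{-\varepsilon pL}$ on $\mathcal C$, then $\|g\|_1\ge(1-3\varepsilon)L-C_\varepsilon\nu$.

*Proof.* We may assume $\|g\|_1\le L$. Write $g(1-p+p\zeta)=\sum_jc_j\zeta^j$. Submultiplicativity gives $\sum_j|c_j|\le\|g\|_1$. By (8), on $\mathcal C$,
$$\Big|g(\lambda)-\frac1{1-\lambda}\Big|\le\frac{2K}{\varepsilon}e^{-\varepsilon pL}.$$
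Every $\zeta$-coefficient of $1/(1-\lambda)$ equals $1/p$. For $0\le j\le(1-2\varepsilon)pL$ we have $(1-\varepsilon)^{-j}\le e^{\varepsilon(1-\varepsilon)pL}$, so Cauchy's estimate yields
$$|pc_j-1|\le\frac2\varepsilon(1+2pL)e^{-\varepsilon^2pL}.$$
If $pL$ exceeds a threshold depending only on $\varepsilon$, the right side is at most $\varepsilon$. Summing over these $j$ then gives $\|g\|_1\ge(1-\varepsilon)(1-2\varepsilon)L$. Otherwise $L\le C_\varepsilon\nu$, and the claim is trivial. ∎

*Step 5 (Conclusion).* Take $g$ from (6). Then $\varphi$ vanishes on $\Lambda^\circ$, so $|\varphi|$ is bounded by the modulus of the Blaschke product with those zeros. Using $\ln t\le-(1-t^2)/2$, (3) and (7), we obtain on $\mathcal C$
$$\ln|\varphi(\lambda)|\le-\frac12\sum_i\frac{(1-|\lambda_i|^2)(1-|\lambda|^2)}{|1-\bar\lambda_i\lambda|^2}\le-\varepsilon p(1-5\varepsilon)\tau.$$
Lemma 3 gives $E\ge(1-8\varepsilon)\tau-C_\varepsilon\nu$. Rescaling $\varepsilon$ proves (ii). ∎

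## Appendix B: Proof of Theorem 2

We bound $\|g\|_1$ for the filter of Algorithm 1.

*Step 1 (Contracted nodes).* Put $\nu_i'=\nu\mu_i=(\nu_i+h)/(1+h\nu_i)$. Then
$$|\nu_i'|^2-1=\frac{(1-h^2)(|\nu_i|^2-1)}{|1+h\nu_i|^2},\qquad \operatorname{Re}\nu_i'=\frac{(1+h^2)\operatorname{Re}\nu_i+h(1+|\nu_i|^2)}{|1+h\nu_i|^2}.$$
Since $|1+h\nu_i|\ge1$,
$$|\nu_i'|\le\nu,\qquad 0<\operatorname{Re}\nu_i'\le\operatorname{Re}\nu_i+3h\nu^2. \tag{9}$$
Thus $|\mu_i|\le1$ and $\tau'\le\tau+3\varepsilon\nu$.

Write $s=x+\mathrm iy$. The map $w=(\nu-s)/(\nu+s)$ sends $x>0$ to $\mathbb D$, and sends $s_0=\varepsilon/m$ to $r$. We have $|1+\bar\mu s|^2-|1-\mu s|^2=4x\operatorname{Re}\mu$. Applying the mean value theorem to the logarithm gives, for $|s|<1$,
$$\big|\ln|B|\big|\le\frac{2\tau'|x|}{\nu(1-|s|)^2},\qquad \big|\ln|w|\big|\ge\frac{2|x|}{\nu(1+|s|)^2}. \tag{10}$$

*Step 2 (The low-pass factor).* The function $U$ is analytic on the Riemann sphere outside the segment $-\alpha+\mathrm i[-\beta,\beta]$. It satisfies $U(0)=0$ and
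$$U'(s)=\frac2\pi\,\frac{\beta}{\beta^2+(s+\alpha)^2}.$$
On the imaginary axis,
$$\operatorname{Re}U(\mathrm iy)=\omega(0)-\omega(y),\qquad \omega(y)=\frac1\pi\int_{-\beta}^\beta\frac{\alpha\,dt}{\alpha^2+(y-t)^2}.$$
The function $\omega$ is even and strictly decreasing in $|y|$, with $\omega(0)\ge1-\varepsilon^2$ and $\omega(1-\varepsilon)\le\varepsilon/\pi$. So $\operatorname{Re}U(\mathrm iy)$ is positive for $y\ne0$, and is at least $1-\varepsilon$ for $|y|\ge1-\varepsilon$.

It follows that $F$ is analytic near $\overline{\mathbb D}$ and, by the maximum principle, $|F|\le1$ on $\overline{\mathbb D}$. Its zeros in $\mathbb D$ are the points $r\lambda_i$. Hence $g$ is admissible.

*Step 3 (Continuation beyond the disk).* For $0<\eta\le\alpha/2$, consider the rectangle
$$R=\{-\eta\le x\le0,\ |y|\le1-\varepsilon\}.$$
On $R$ we have $|s|\le1-\varepsilon/2$ and $|U'|\le C_\varepsilon$, and $F$ is analytic near the image of $R$. By (10) and $\tau'/\nu\le A/\varepsilon$,
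$$\ln|F|\le-A\operatorname{Re}U(\mathrm iy)+C_\varepsilon A|x|\quad\text{on }R. \tag{11}$$
Fix $\eta$, depending only on $\varepsilon$, so that this constant satisfies $C_\varepsilon\eta\le\min\{\varepsilon,\operatorname{Re}U(\mathrm i\varepsilon)\}$.

Put $\Theta=\tau'+\nu A/\pi$. For $|s|\le2\varepsilon$ we have $|U'|\le(1+O(\varepsilon))\,2/\pi$. Together with (10), this gives
$$-\ln|F(r)|\le(1+O(\varepsilon))\,\Theta\ln(1/r).$$
Since $\operatorname{Re}U(\mathrm iy)\ge0$, it also gives $\ln|F|\le(1+O(\varepsilon))\,\Theta\ln|w|$ on the part of $R$ where $|y|\le\varepsilon$. Hence there is a positive integer $N\le(1+O(\varepsilon))\Theta+1$ such that:

(a) $|F(r)|\ge r^N$.

(b) $|F|\le|w|^N$ on the left side of $R$. For $|y|\ge\varepsilon$, this holds because (11) gives $|F|\le1$.

(c) $|F|\le e^{-A(1-2\varepsilon)}\le m^{-1/2}$ on the horizontal sides of $R$ and on $\{\mathrm iy:|y|\ge1-\varepsilon\}$.

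Since $\tau'\le m\nu$, we have $N=O(m\nu)$. Therefore $r^{-N}=1+O(\varepsilon)$.

*Step 4 (The first $N$ coefficients).* Let
$$H(w)=\frac{F(w)-F(r)}{w-r}=\sum_kH_kw^k.$$
Then $g_k=r^{k+1}H_k/F(r)$, so $|g_k|\le r^{-N}r^k|H_k|$ by (a). Parseval's identity, the Poisson formula at $r$, and $|F|\le1$ give
$$\sum_k|H_k|^2\le\frac{1-|F(r)|^2}{1-r^2}\le\frac{1-r^{2N}}{1-r^2}\le N.$$
By Cauchy–Schwarz, $\sum_{k<N}|H_k|\le N$.

*Step 5 (The remaining coefficients).* Let $\gamma$ be the boundary of the union of $\mathbb D$ and the image of $R$. Then
$$H_k=\frac1{2\pi\mathrm i}\oint_\gamma\frac{F(w)}{w-r}\,\frac{dw}{w^{k+1}}.$$
The omitted term containing $F(r)$ integrates to zero, because its poles lie inside $\gamma$ and it decays at least as $|w|^{-2}$. On $\gamma$ we have $x\le0$, so
$$\Big|\frac{dw}{w(w-r)}\Big|=\frac{(\nu+s_0)|ds|}{|\nu-s||s-s_0|}\le\frac{2|ds|}{|s|},\qquad \frac{|dw|}{|w-r|^2}=\frac{(\nu+s_0)^2|ds|}{2\nu|s-s_0|^2}\le\frac{2\nu|ds|}{|s|^2}.$$
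Also, $\ln|w|\ge|x|/(2\nu)$ on $R$, by (10). We split $\gamma$ into three parts.

- *Left side of $R$.* By (b), its contribution to $H_k$ is at most $C_\varepsilon e^{-(k-N)\eta/(2\nu)}$ for $k\ge N$. These contributions sum to at most $C_\varepsilon\nu$.
- *Horizontal sides.* By (c), their contribution is $O(m^{-1/2}\min\{1,\nu/k\})$. The sum of squares over $k$ is $O(\nu/m)$.
- *Remaining arc of the unit circle.* Its contributions are Fourier coefficients of $F/(w-r)$ restricted to that arc. By (c) and Bessel's inequality, their sum of squares is $O(\nu/m)$.

We have $\sum_kr^{2k}\le1/h=m\nu/\varepsilon$. By Cauchy–Schwarz, the last two parts contribute $O(\nu/\sqrt\varepsilon)$ to $\sum_{k\ge N}r^k|H_k|$. Altogether,
$$\|g\|_1\le r^{-N}(N+C_\varepsilon\nu)\le(1+O(\varepsilon))\Big(\tau+\frac{\nu}{2\pi}\ln m\Big)+C_\varepsilon\nu.$$
Apply Lemma 2, absorb its truncation loss into $C_\varepsilon\nu$, and rescale $\varepsilon$. ∎

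## Appendix C: Proof of Theorem 3

We have $(1+\zeta_i)/(1-\zeta_i)=\mathrm it_i$. Applying (9) with $\bar\nu$ and $h=(1-\rho)/(1+\rho)\le\kappa^{-2}$ gives the stated bounds on $\nu$ and $\tau$. Theorem 2 then bounds the ratio above by $1+o(1)$, uniformly in $D$. It remains to bound it below.

*Step 1 (Vanishing at the random nodes forces smallness on an arc).* The common law $\mu$ of the $\zeta_i$ is supported on an arc $I$ of the unit circle. With $\zeta=e^{\mathrm i\theta}$ and $t=\cot(\theta/2)$, we find
$$d\mu=\frac{d\theta}{\bar\nu|1-\zeta|^2},\qquad |1-\zeta|\ge1/\bar\nu\quad\text{on }I.$$
Let $\mathcal F$ consist of the functions $\zeta\mapsto\operatorname{Re}\psi(\rho\zeta)$, where $\psi$ has complex coefficients and $\|\psi\|_1\le1$. Put
$$Z=\sup_{v\in\mathcal F}\Big|\int|v|\,d\mu-\frac1\kappa\sum_i|v(\zeta_i)|\Big|.$$
Let $\sigma_i$ be independent uniform signs. The symmetrization and contraction inequalities [17, Lemma 6.3 and Theorem 4.12], the latter applied to the $1$-Lipschitz map $|\cdot|$, give
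$$\mathbb EZ\le\frac4\kappa\,\mathbb E\sup_{v\in\mathcal F}\Big|\sum_i\sigma_iv(\zeta_i)\Big|=\frac4\kappa\,\mathbb E\sup_{j\ge0}\rho^j\Big|\sum_i\sigma_i\zeta_i^j\Big|.$$
The terms with $j\ge\kappa^3$ are at most $\kappa e^{-\kappa}\le1$. By Hoeffding's inequality and a union bound, the maximum of the other terms has expectation $O(\sqrt{\kappa\ln\kappa})$.

Put $\delta=\kappa^{-1/2}\ln\kappa$. By Markov's inequality, $2Z\le\delta$ with probability tending to one. This event does not depend on $D$. On it, treating real and imaginary parts separately,
$$\|\psi\|_1\le1\ \text{ and }\ \psi(\rho\zeta_i)=0\text{ for all }i\quad\Longrightarrow\quad\int|\psi(\rho\zeta)|\,d\mu\le\delta. \tag{12}$$

*Step 2 (Smallness on the arc acts as a delay).* Fix $0<\varepsilon\le1/10$ and take $g$ from (6). Define $p$, $\mathcal C$ and $\varphi$ as in Appendix A, using $\bar\nu$ in place of $\nu$. Then $\varphi=\lambda^D\psi$, where $\psi$ satisfies the hypotheses of (12).

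For $\kappa$ large in terms of $\varepsilon$ and $\bar\nu$, the circle $\mathcal C/\rho$ lies in $\mathbb D$. By (7) and uniform continuity, the Poisson kernel then satisfies
$$\frac{1-|\lambda/\rho|^2}{|\zeta-\lambda/\rho|^2}\ge\frac{2\varepsilon p(1-6\varepsilon)}{|1-\zeta|^2},\qquad\lambda\in\mathcal C,\ \zeta\in I.$$
The function $\ln|\psi(\rho\,\cdot)|$ is subharmonic and nonpositive on $\overline{\mathbb D}$. We may therefore discard the complement of $I$ in its Poisson majorant. Jensen's inequality and (12) give, for $\lambda\in\mathcal C$,
$$\ln|\psi(\lambda)|\le\varepsilon p(1-6\varepsilon)\frac{\bar\nu}{\pi}\int\ln|\psi(\rho\zeta)|\,d\mu\le-\varepsilon p(1-6\varepsilon)\frac{\bar\nu}{\pi}\ln\frac1\delta.$$
Since $|\lambda|^D\le e^{-\varepsilon pD}$ on $\mathcal C$, Lemma 3 yields
$$E\ge(1-9\varepsilon)\Big(D+\frac{\bar\nu}{\pi}\ln\frac1\delta\Big)-C_\varepsilon\bar\nu.$$

Finally, $\ln(1/\delta)=(\frac12+o(1))\ln\kappa$, $\tau=D+o(1)$, and $\ln m\le\ln(2\kappa)+D/(2\kappa)$. On the event of Step 1, the ratio in the theorem is therefore at least $1-9\varepsilon-o(1)$, uniformly in $D$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎
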